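# Three Phases of Discriminative Learning: The Complexity of Belief Net Classifiers with Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief net can classify an instance even when some of its attributes are missing. Greiner, Su, Shen and Zhou proposed training such classifiers by conditional likelihood. They showed that this is NP-hard in general, and tested a local search on tree-augmented naïve Bayes (TAN) structures with randomly erased values. This paper determines when *any* algorithm, returning any kind of predictor, can match the best TAN parameters in that setting. The answer depends on the fan-out $d$ of the tree, the erasure rate $p$, and the strength $\kappa$ of the dependencies between attributes. Polynomial time suffices if $dp<1$ or $d\kappa<1$. Time exponential in a power of the size is necessary if $dp\kappa>1$. Throughout the open region in between, quasi-polynomial time is both sufficient and necessary. The lower bounds use three-valued attributes. They are unconditional for statistical query learners, and they hold for all learners if noisy parity needs nearly exponential time. Under that assumption it is hard even to beat a coin toss, on distributions that some TAN classifies almost perfectly.

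**Keywords:** (Bayesian) belief nets, Logistic regression, Missing data, Computational complexity, Phase transitions

## 1. Introduction

In diagnosis and many other classification tasks, different attributes are missing from different instances. Belief nets suit such tasks, as a single set of parameters $\Theta$ gives a prediction $P_\Theta(c\mid\mathbf e)$ for every pattern of missing values. Since the structure of the net is rarely correct, it is natural to judge a predictor $h$ only by its *log conditional likelihood*

$$\mathrm{LCL}(h)\;=\;\mathbb E\,[\,\ln h(c\mid \mathbf e)\,]\tag{1}$$

on the incomplete instances that it will meet.

Greiner, Su, Shen and Zhou (GSSZ05) showed that polynomially many instances suffice to find nearly optimal parameters for this score, but that the optimization is NP-hard. Their algorithm, `ELR`, therefore seeks a local optimum. They evaluated it on naïve Bayes, TAN and learned structures, erasing each attribute value with probability $1/4$.

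This leaves the underlying question open: when can we efficiently learn to predict as well as the best parameters do? The NP-hardness proof does not answer it. That proof uses variables that are never observed and a structure in which inference is already hard, and it applies only to learners that must return parameters for that structure.

We answer the question for TANs with random erasures, apart from the boundary curves between phases. There are two main findings. First, the boundary of feasible learning is

$$\text{fan-out}\ \times\ \text{erasure rate}\ \times\ \text{strength of dependence}\;=\;1 .\tag{2}$$

In particular, learning can remain feasible when the missing attributes form connected regions of polynomial size. Second, the feasible side contains a whole phase whose complexity is quasi-polynomial and not polynomial. This phase is caused by rare subtrees in which every attribute happens to be missing.

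Section 2 defines the task and Section 3 states the results. Section 4 presents the learning algorithm, and Section 5 describes the hard instances. Section 6 discusses earlier work. The appendix contains all proofs.

## 2. Framework

There is a class variable $C$ and there are $n$ attributes. Each variable has at most $q$ values. In a *TAN structure* $G$ (FGG97), $C$ is a parent of every attribute, and the other arcs form a rooted tree on the attributes. The words "parent", "child" and "connected" will refer to this tree. We assume that each attribute has at most $d$ children.

The parameters $\Theta$ consist of a class prior and, for each attribute $v$, a CPtable $\theta_v(a\mid b,c)$, where $b$ is the value of the parent of $v$. The root has a dummy parent with one value. We write $\mathrm{LCL}(\Theta)$ for the score of the predictor $P_\Theta(c\mid\mathbf e)$, in which missing attributes are summed out.

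**Strength:** Let $R$ be the largest odds ratio

$$\frac{\theta_v(a\mid b,c)\;\theta_v(a'\mid b',c)}{\theta_v(a\mid b',c)\;\theta_v(a'\mid b,c)}$$

over all $v,c,a,a',b,b'$. The *strength* of $\Theta$ is Yule's coefficient $(\sqrt R-1)/(\sqrt R+1)$. It measures the dependence between neighbouring attributes within a class, and does not restrict their dependence on the class. Naïve Bayes has strength $0$. Let $\mathcal{BN}_{\kappa,\gamma}(G)$ be the set of parameters of strength at most $\kappa$ whose entries are all at least $\gamma$.

**The task:** A complete labeled tuple is drawn from an *arbitrary* distribution. Each attribute value is then erased independently with probability $p$, which gives the evidence $\mathbf e$. This applies to both training and test instances.

A *learner* receives $G$, numbers $\gamma\le 1/q$ and $\varepsilon\le1/2$, and access to such instances. With probability at least $9/10$, it must return a predictor $h$ with

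$$\mathrm{LCL}(h)\;\ge\;\max_{\Theta\in\mathcal{BN}_{\kappa,\gamma}(G)}\mathrm{LCL}(\Theta)-\varepsilon .\tag{3}$$

The predictor need not be a belief net, but the time to evaluate it is charged to the learner. We treat $d,q,p,\kappa$ as fixed rational constants, and measure resources in terms of the size

$$s=\frac{n}{\varepsilon}\,\ln\frac1\gamma .$$

**Models of hardness:** A *statistical query* (SQ) learner of cost $T$ (Kea98) accesses the data only by asking for at most $T$ expectations of $[-1,1]$-valued functions of $(c,\mathbf e)$. Each answer may have an adversarial error of up to $1/T$.

In *learning parity with noise* (LPN) (BFKL93), we receive uniform strings in $\{\pm1\}^t$ with labels in $\{\pm1\}$. Either the labels are fair coins, or they are the product of a fixed unknown subset of the coordinates, flipped independently with probability $1/4$. We must decide which, with error probability at most $1/3$. The algorithm of (BKW03) takes time $2^{O(t/\log t)}$. The *LPN assumption* says that time $2^{O(t^{1-\delta})}$ does not suffice for any $\delta>0$.

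## 3. Theoretical Analysis

How much time does Equation 3 require? Inference in a TAN takes linear time. With complete data, training a TAN is equivalent to logistic regression (RWG⁺05). With incomplete data, $s^{O(1)}$ instances still suffice (GSSZ05, Theorem 1). Nevertheless, the task has three phases.

**THEOREM 1.** *Fix $d\ge2$, $q\ge3$ and $p,\kappa\in(0,1)$. There are constants $A,\delta>0$ such that:*

*(a) If $dp<1$ or $d\kappa<1$, some learner runs in time $s^{O(1)}$.*

*(b) If $dp>1$, $d\kappa>1$ and $dp\kappa<1$, some learner runs in time $\exp(O(\ln^A s))$, and no learner runs in time $\exp(O(\ln^{1+\delta}s))$.*

*(c) If $dp\kappa>1$, no learner runs in time $\exp(O(s^\delta))$.*

*The negative statements use the LPN assumption. For SQ learners, with cost in place of time, all the statements hold unconditionally.* ∎

For example, take the erasure rate $p=1/4$ of (GSSZ05) and fan-out $8$. The task is polynomial if the bound on the odds ratios is below $81/49$. It is quasi-polynomial if the bound is between $81/49$ and $9$, and intractable above $9$.

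In phases (b) and (c), fast learners can miss essentially all of the available accuracy.

**THEOREM 2.** *Under the LPN assumption, the lower bounds in (b) and (c) hold, with $n$ in place of $s$, even for the following easier task. There are two equally likely classes and $\gamma=n^{-2}$. Some $\Theta\in\mathcal{BN}_{\kappa,\gamma}(G)$ is promised to have classification error $o(1)$ and $\mathrm{LCL}(\Theta)=-o(1)$. The learner need only achieve error at most $0.49$, or $\mathrm{LCL}\ge-\ln2+0.01$.* ∎

The middle phase disappears when erasures need not be random.

**COROLLARY 3.** *Suppose that the pattern of missing values may depend arbitrarily on the labeled tuple. If $d\kappa<1$, some learner runs in time $s^{O(1)}$. If $d\kappa>1$, the lower bound of Theorem 1(c) holds.* ∎

## 4. The LLR Learning Algorithm

Our learner, `LLR` (local logistic regression), never estimates a CPtable. It has three ingredients, governed by numbers $\rho\in(0,1]$, $W\ge 2$ and $K$.

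**Screening:** The *cluster* of an attribute $v$ consists of $v$ and each descendant $u$ such that all nodes on the path from $v$ to $u$, except possibly $u$, are missing. The *load* of $v$ is

$$W_v\;=\sum_{u\in\text{cluster}(v)}\rho^{\,\mathrm{dist}(v,u)}\;=\;1+\mathbf 1[v\text{ missing}]\;\rho\sum_{w\text{ child of }v}W_w .\tag{4}$$

Call $\mathbf e$ *light* if every load is at most $W$. On evidence that is not light, `LLR` predicts the uniform distribution.

**PROPOSITION 4.** *If $dp\rho<1$, then $\Pr(\mathbf e\text{ is not light})\le O(n)\,e^{-\Omega(W)}$. If $d\rho<1$, every load is at most $1/(1-d\rho)$, whatever is missing.*

**Local features:** For each connected set of at most $K$ attributes, and each assignment to that set, `LLR` has one indicator feature. Here "missing" counts as a value. There are $n2^{O(K)}$ features, since a connected set of size $k$ is covered by a walk of fewer than $2k$ steps. Call a function of $\mathbf e$ *$K$-local* if it is a linear combination of these features.

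**PROPOSITION 5.** *Fix $\Theta\in\mathcal{BN}_{\kappa,\gamma}(G)$, a class $c$ and a constant $\rho\in(\kappa,1]$. There is a $K$-local function $F$ with $|F(\mathbf e)-\ln P_\Theta(c,\mathbf e)|\le\varepsilon/8$ for all light $\mathbf e$, where $K=W^{O(1)}\ln(n/\varepsilon)$. If $\rho=1$, then $K=dW+1$ also suffices.*

**Regression:** On light instances, `LLR` fits a multiclass logistic regression on these features by projected stochastic gradient descent. Each weight is confined to $[-4^KB,\,4^KB]$, where $B=(n+1)\ln(1/\gamma)+1$. Table I gives the settings.

*Table I. Settings for `LLR`.*

| Case | $\rho$ | $W$ | $K$ |
|---|---|---|---|
| $dp<1$ | $1$ | $O(\ln(n/\varepsilon))$ | $O(\ln(n/\varepsilon))$ |
| $d\kappa<1$ | $\kappa<\rho<1/d$ | $O(1)$ | $O(\ln(n/\varepsilon))$ |
| $dp\kappa<1$ | $\kappa<\rho<\min\{1,\frac1{dp}\}$ | $O(\ln(n/\varepsilon))$ | $\mathrm{polylog}(n/\varepsilon)$ |

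## 5. Hard Instances

### 5.1. Gadgets

The hard instances use attribute values $-1,0,1$, where an observed $0$ says nothing about the parent. Inference then approximates the following random computation. Let

$$g(\lambda)=\operatorname{artanh}(\kappa\tanh\lambda).$$

A *gadget on $t$ bits* is a rooted tree of fan-out at most $d$ whose leaves carry labels from $\{1,u_1,\dots,u_t\}$. A *weighting* gives each leaf a real weight $w$ with $|\tanh w|\le\kappa^2$. Independently, each internal node is *live* with probability $p$, and each leaf with probability $p(1-p)$. Messages travel upward:

- a node that is not live sends $0$;
- a live leaf sends its weight times its label;
- a live internal node sends $g(\lambda)$, where $\lambda$ is the sum of its children's messages.

Let $y$ be the hyperbolic tangent of the root's message, so $|y|\le\kappa$. Let $u$ be uniform in $\{\pm1\}^t$, and put $\chi=u_1\cdots u_t$. The gadget's *correlation* is

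$$\mathrm{cor}\;=\;\max_{\text{weightings}}\ \max_{|\alpha|\le1/2}\ \Big|\,\mathbb E\Big[\chi\,\frac{y}{1+\alpha y}\Big]\Big| .\tag{5}$$

The gadget has *complexity at most $N$* if it has at most $N$ nodes and $\mathrm{cor}\ge1/N$. The proof of Theorem 2 turns such a gadget into a TAN with $N^{O(1)}$ attributes that encodes LPN on $t$ bits.

**PROPOSITION 6.** *If $dp\kappa>1$, then for every even $t$ there is a gadget on $t$ bits of complexity $t^{O(1)}$.*

**PROPOSITION 7.** *If $dp>1$ and $d\kappa>1$, then for some $\delta_0>0$ there are gadgets on $t$ bits of complexity at most $\exp(t^{1-\delta_0})$. They exist for an unbounded increasing sequence of values of $t$ in which consecutive terms have bounded ratio.*

In both cases the labeled trees can be built in time $t^{O(1)}$. The reduction never needs to find the weights.

### 5.2. Discussion

The following intuition lies behind the three phases. About $(dp)^r$ nodes at depth $r$ are joined to a given node by paths of missing attributes, and each has influence at most $\kappa^r$. So distant evidence typically fades when $dp\kappa<1$.

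A subtree that is *entirely* missing, however, can amplify signals by $d\kappa$ per level. A tree with $n$ nodes can typically contain such subtrees of size about $\ln n$. Proposition 7 shows that this is enough to correlate with the parity of $\ln^{1+\delta}n$ bits. That is more bits than the rare subtree has nodes, and more than a polynomial-time learner can afford.

## 6. Related Results

The discriminative task goes back to (GGS97; GSSZ05), and (RWG⁺05) treats complete data. When the net correctly describes the joint distribution, its parameters can be estimated from randomly incomplete data by counting (VMC⁺15). Our hard instances lie outside that setting: the net predicts the class well but describes the attributes badly. This is the situation that motivates discriminative learning.

Two learning results are closest to ours. Hazan, Livni and Mansour (HLM15) handle missing values by regression in an enlarged feature space, under a low-rank assumption. Goel, Klivans and Koehler (GKK20) learn two-layer networks whose activation is essentially $g$, by logistic regression on monomials, and derive lower bounds from noisy parity. Neither locates a threshold in the erasure rate or the strength. Agnostic learning by regression, and the use of the correlation between majority and parity to prove hardness, appear in (KKMS08). Noisy parity was embedded in hidden Markov models in (MR06). Our SQ argument is the usual orthogonality argument (BFJ⁺94), and hiding each bit in one of two positions is the device of pattern matrices (She11).

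The quantity $dp\kappa$ also governs the Ising phase transition on a randomly diluted tree (Lyo89). Related transitions are known to govern the complexity of counting and sampling (Wei06; Sly10; MS13). The region between the transitions of a pure and a diluted magnet is called the *Griffiths phase* (Gri69); see (LSS08) for trees. Our middle phase is a computational counterpart. We know of no earlier result in which this region separates quasi-polynomial from polynomial learning time.

Proposition 5 builds on Birkhoff's contraction coefficient (Bir57), on truncated Taylor series of log partition functions (Bar16; PaR17), and on extending real contraction to a complex neighbourhood (PeR19). The additional difficulty here is that the recursion contracts only on average.

## 7. Conclusions

### 7.1. Future Work

The algorithms apply to binary attributes, but the lower bounds use a third value, and the binary thresholds may differ. We have not treated the boundary curves, or found the exact power of $\ln s$ in the middle phase. `LLR` returns a logistic model and not CPtables. Its polynomial has a large degree near the boundaries, and we have not tested it empirically. Sharp thresholds for structures beyond TANs also remain open.

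### 7.2. Contributions

Table II summarizes the results. Where learning is feasible, a convex method matches the best TAN parameters on every distribution. Where it is not, changing the optimizer or the form of the classifier does not help.

*Table II. Complexity of matching the best TAN parameters.*

| Missing values | Condition | Complexity |
|---|---|---|
| Random | $dp<1$ or $d\kappa<1$ | polynomial |
| Random | $dp>1$, $d\kappa>1$, $dp\kappa<1$ | $\exp(\ln^{1+\Theta(1)}s)$ |
| Random | $dp\kappa>1$ | $\exp(s^{\Omega(1)})$ |
| Arbitrary | $d\kappa<1$ | polynomial |
| Arbitrary | $d\kappa>1$ | $\exp(s^{\Omega(1)})$ |

## Appendix

## A. Proofs

We first derive the theorems from Propositions 4–7, and then prove the propositions. Implicit constants, and constants written $c_i$ or $C_i$, depend only on $d,q,p,\kappa,\rho$. Auxiliary symbols are local to each proof.

### Proof of Theorem 1 (upper bounds)

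Use the settings of Table I. By Proposition 4, we can choose $W$ so that $\mathbf e$ fails to be light with probability at most $\varepsilon/(4\ln q)$. Fix $\Theta$ and $c$, and take $F$ from Proposition 5. Then $|F|\le B$ on light tuples.

We first bound the weights needed to represent $F$. Give each attribute a reference value other than "missing". Let $\mathbf e^U$ agree with $\mathbf e$ on $U$ and take the reference values elsewhere. If $\mathbf e$ is light, so is $\mathbf e^U$. By Möbius inversion,

$$F(\mathbf e)=\sum_T f_T(\mathbf e),\qquad f_T(\mathbf e)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(\mathbf e^U).$$

The function $f_T$ depends only on the evidence in $T$. As $F$ is $K$-local, $f_T$ vanishes unless $T$ lies in a connected set of size at most $K$. On light tuples, $|f_T|\le2^KB$. Assign each remaining $T$ to one such connected set. Each set receives at most $2^K$ terms, so on light tuples $F$ is represented with weights of magnitude at most $4^KB$. Features that occur in no light tuple get weight $0$.

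Do this for every class. The resulting logistic predictor loses at most $\varepsilon/4$ against $\Theta$ on each light instance, and at most $\ln q$ on each other instance. Its score is therefore at least $\mathrm{LCL}(\Theta)-\varepsilon/2$.

For a convex $L$-Lipschitz loss on a convex set of diameter $D$, the averaged iterate of $m$ steps of projected stochastic gradient descent has expected excess loss $O(DL/\sqrt m)$ (NJLS09). Here $D,L\le s^{O(1)}2^{O(K)}$. By Markov's inequality, time $s^{O(1)}2^{O(K)}$ suffices to come within $\varepsilon/2$ of the best allowed weights with probability $9/10$. Table I now gives the stated times.

Each coordinate of the expected gradient is a statistical query. Errors of $1/T$ in these coordinates add at most $1/T$ times the $\ell_1$-diameter of the weight set to the excess loss. So the same bounds hold for SQ cost. ∎

### Proof of Theorem 2

Take a gadget on $t$ bits of complexity at most $N$, where $N\ge t$ is large. Fix a weighting and an $\alpha$ with $\mathbb E[\chi y/(1+\alpha y)]\ge1/N$. The sign can be arranged by negating $\alpha$ and all the weights. Put $\tau=p/(50N)$ and $\eta=\tau^5$.

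*The structure.* Take $2m$ copies of the gadget. Above each copy put a new *head* node, and join the heads in a path. Copy $k$ has its own input string $z^k=(z^k_{i,0},z^k_{i,1})_{i\le t}\in\{\pm1\}^{2t}$. Give each leaf labeled $u_i$ two children, whose values are $z^k_{i,0}$ and $z^k_{i,1}$. Give each leaf labeled $1$ one child, whose value is $1$. Every other attribute has value $0$. The fan-out is at most $d$, and $m\le n=O(mN)$.

*The distributions.* For a secret $\sigma\in\{0,1\}^t$, put $u_i=z_{i,\sigma_i}$ and $\chi_\sigma(z)=\prod_iu_i$. Under $P_\sigma$, the class $c$ is uniform in $\{\pm1\}$. Given $c$, the strings $z^k$ are independent, with densities

$$1+\tfrac12(-1)^kc\,\chi_\sigma(z^k)\tag{6}$$

relative to the uniform distribution. Under $P_\emptyset$, the class and the strings are all uniform and independent.

*The parameters.* Use a uniform class prior. Put $\pi(0)=\eta$ and $\pi(\pm1)=(1-\eta)/2$. The head of copy $k$ has the table

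$$\theta(a\mid b,c)=\pi(a)\big(1+a(\alpha+(-1)^kc\tau)\big).$$

Every other node has $\theta_v(a\mid b,c)=\pi(a)(1+J_vab)$. Here $J_v=\kappa$ for the nodes of the original gadget. Below a gadget leaf of weight $w$, the child that carries its label ($z_{i,\sigma_i}$ or $1$) has $J_v=\tanh(w)/\kappa$, and the other child, if any, has $J_v=0$. The strength is at most $\kappa$, and every entry is at least $\eta$.

For a node $v$ other than a head, the likelihood of the evidence in its subtree, given parent value $b$, is proportional to $1+by_v$ and does not depend on $c$. If $v$ is observed with value $a$, then $y_v=J_va$. If $v$ is missing, then

$$y_v=J_v\,\frac{\Pi_+-\Pi_-}{\Pi_++\Pi_-+2\eta/(1-\eta)},\qquad \Pi_\pm=\prod_{w\text{ child of }v}(1\pm y_w).$$

At $\eta=0$ this equals $J_v\tanh(\sum_w\operatorname{artanh}y_w)$. So at $\eta=0$ the numbers $\operatorname{artanh}y_v$ are exactly the gadget's messages. An internal node is live when it is missing. A gadget leaf is live when it is missing and its selected child is observed.

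For $\eta>0$, each node adds an error $O(\eta)$, because $\Pi_\pm\ge(1-\kappa)^d$ and $|y_v|\le\kappa$. These errors at most add up, as $g$ is $1$-Lipschitz.

An observed head contributes a factor that does not depend on $c$. A missing head contributes $1+(1-\eta)(\alpha+(-1)^kc\tau)y_v$, where $v$ is the root of its copy. Let $y_k$ be the gadget's output in copy $k$. The log odds of $c=1$ against $c=-1$ are then $\Lambda+O(n\eta)$, where

$$\Lambda=\sum_{k=1}^{2m}(-1)^kf_k,\qquad f_k=\mathbf 1[\text{head }k\text{ missing}]\cdot2\operatorname{artanh}\frac{\tau y_k}{1+\alpha y_k}.$$

We have $|y_k/(1+\alpha y_k)|\le2$, and $|2\operatorname{artanh}x-2x|\le|x|^3$ for $|x|\le\frac12$. Hence $|f_k|\le5\tau$, and for uniform inputs

$$\mathbb E[\chi_\sigma f_k]\ge2\tau p/N-8\tau^3\ge50\tau^2.$$

Now apply Equation 6. The contributions of its constant term cancel between odd and even $k$, so under $P_\sigma$

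$$\mathbb E[\,c\Lambda\mid c\,]\ge50m\tau^2.\tag{7}$$

Take $m=\lceil\tau^{-3}\rceil$. Then $n=N^{O(1)}$, $n\eta=O(\tau)$ and $\eta\ge n^{-2}$. Given $c$, the $f_k$ are independent. By Hoeffding's inequality, $c\Lambda\ge25/\tau$ except with probability at most $e^{-6/\tau}$. Also $|\Lambda|=O(\tau^{-2})$ always. So these parameters have error $o(1)$ and $\mathrm{LCL}=-o(1)$.

*The reduction.* To generate an instance, draw $c$ uniformly and take a fresh LPN example $(x,\ell)$ for each copy $k$. Draw $r\in\{\pm1\}^t$ uniformly subject to $\prod_ir_i=(-1)^kc\,\ell$. Set $z^k_{i,0}=r_i$ and $z^k_{i,1}=r_ix_i$. Then erase values at rate $p$. This produces $P_\sigma$ if $\sigma$ is the indicator of the hidden subset, and $P_\emptyset$ if the labels are coins.

Under $P_\emptyset$, every predictor has error $1/2$ and $\mathbb E\,h(c\mid\mathbf e)=1/2$. By Jensen's inequality, $\mathrm{LCL}(h)\ge-\ln2+0.01$ implies $\mathbb E\,h(c\mid\mathbf e)\ge0.505$. So a constant number of fresh instances distinguishes a successful predictor from the null case. A learner with running time $T(n)$ therefore solves LPN in time $T(n)\,n^{O(1)}$. Other input lengths are handled by padding with irrelevant random bits.

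In phase (c), Proposition 6 gives $n=t^{O(1)}$. Time $\exp(O(n^\delta))$ is then $2^{O(\sqrt t)}$ for small enough $\delta$. In phase (b), Proposition 7 gives $\ln n=O(t^{1-\delta_0})$. Time $\exp(O(\ln^{1+\delta_0}n))$ is then $2^{O(t^{1-\delta_0^2})}$. Either would contradict the LPN assumption. ∎

### Proof of Theorem 1 (lower bounds)

The bounds under LPN follow from Theorem 2, with $\varepsilon=1/2$ and $s=O(n\ln n)$, after decreasing $\delta$ if necessary.

For SQ learners, use the same construction with $m=1$, $\gamma=\eta$ and $\varepsilon=6\tau^2$, so that $s=N^{O(1)}$. We have $|\Lambda|\le10\tau$, and $-\ln(1+e^{-x})\ge-\ln2+x/2-x^2/8$ for all $x$. Equation 7 gives

$$\mathrm{LCL}(\Theta)\ge-\ln2+25\tau^2-12.5\tau^2-O(\tau^4)\ge-\ln2+12\tau^2 .$$

By Jensen's inequality, a successful $h$ has $\mathbb E_\sigma h(c\mid\mathbf e)\ge\frac12+3\tau^2$.

By Equation 6, the $2^t$ functions $dP_\sigma/dP_\emptyset-1$ are pairwise orthogonal under $P_\emptyset$, with squared norm $9/16$. Erasures are independent of everything else. So for every query $\psi$, Bessel's inequality gives

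$$\sum_\sigma(\mathbb E_\sigma\psi-\mathbb E_\emptyset\psi)^2\le1 .$$

Let the oracle answer $\mathbb E_\emptyset\psi$ whenever this is allowed. Fix the coins of a learner of cost $T$, and consider its run on the answers $\mathbb E_\emptyset\psi$. Each query rules this answer out for at most $T^2$ secrets. So this is the actual run for all but $T^3$ secrets. Applying the inequality to $\psi=h(c\mid\mathbf e)$ shows that the output of this run succeeds for at most $\tau^{-4}$ secrets.

Averaging over coins and secrets gives $T^3+\tau^{-4}\ge0.9\cdot2^t$. In both phases $\tau^{-4}=2^{o(t)}$, so $T\ge2^{t/4}$ for large $t$. Propositions 6 and 7 turn this into the stated bounds in $s$. ∎

### Proof of Corollary 3

With the second row of Table I, every tuple is light, so the upper bound uses no assumption about erasures. If $d\kappa>1$, choose $p<1$ with $dp\kappa>1$ and apply Theorem 1(c). ∎

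### Proof of Proposition 4

The second claim is a geometric series. For the first, put $A=2/(1-dp\rho)$. We show by induction from the leaves that $\mathbb E\,e^{\xi W_v}\le e^{\xi A}$ for all $0\le\xi\le8/(dA)^2$. Hoeffding's lemma gives

$$1-p+pe^x\le e^{px+x^2/8}.\tag{8}$$

By Equation 4 and independence,

$$\mathbb E\,e^{\xi W_v}\le e^\xi\big(1-p+pe^{\xi\rho dA}\big)\le\exp(\xi+\xi dp\rho A+\xi)=e^{\xi A}.$$

Markov's inequality and a union bound finish the proof. ∎

### Proof of Proposition 5

*Messages.* Suppress $c$ in the tables, and number the values of each variable from $1$. For a vector $\lambda$ indexed by the values of $v$, define

$$\Psi_v(\lambda)(b)=\begin{cases}\ln\sum_a\theta_v(a\mid b)\,e^{\lambda(a)}&\text{if }v\text{ is missing},\\[2pt] \ln\theta_v(e_v\mid b)+\lambda(e_v)&\text{if }v\text{ is observed with value }e_v.\end{cases}$$

Put $N_v(\lambda)=\Psi_v(\lambda)(1)$ and $U_v(\lambda)(b)=\Psi_v(\lambda)(b)-N_v(\lambda)$. Define $x_v=U_v(\lambda_v)$ and $\lambda_v=\sum_wx_w$, where sums over $w$ run over the children of $v$. By induction, the log likelihood of the evidence in the subtree of $v$, given parent value $b$, is $x_v(b)$ plus the sum of $N_u(\lambda_u)$ over that subtree. Hence

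$$\ln P_\Theta(c,\mathbf e)=\ln P_\Theta(c)+\sum_vN_v(\lambda_v).\tag{9}$$

If $v$ is observed, $U_v$ does not depend on $\lambda$. So $N_v(\lambda_v)$ is determined by the evidence on the connected set $S_v$ formed by $v$ and the clusters of its children. Whether $S_v$ equals a given set $S$ is determined by the evidence on $S$. Thus $\mathbf 1[|S_v|\le K]\,N_v(\lambda_v)$ is $K$-local. If $\rho=1$ and $\mathbf e$ is light, then $|S_v|\le dW+1$. This proves the last claim.

*Contraction.* For real or complex vectors, write $\|\lambda\|=\max_{a,a'}|\lambda(a)-\lambda(a')|$. Let $R=((1+\kappa)/(1-\kappa))^2$. The ratios $\theta_v(a\mid b)/\theta_v(a\mid b')$ lie in $[1/R,R]$, so $\|U_v(\lambda)\|\le\ln R$ for real $\lambda$.

If $v$ is missing and $\lambda$ is real, then

$$\Psi_v(\lambda+\zeta)(b)-\Psi_v(\lambda)(b)=\ln\sum_aQ(a\mid b)\,e^{\zeta(a)},\qquad Q(a\mid b)\propto\theta_v(a\mid b)\,e^{\lambda(a)} .$$

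The table $Q$ has the same odds ratios as $\theta_v$. So the likelihood ratio between two of its rows lies in an interval $[l,lR]$ that contains $1$. By convexity, their total variation distance is at most

$$\frac{(1-l)(lR-1)}{l(R-1)}\le\frac{(\sqrt R-1)^2}{R-1}=\kappa .$$

Hence the derivative of $U_v$ at a real point contracts $\|\cdot\|$ by $\kappa$, also in complex directions. In particular, $U_v$ is $\kappa$-Lipschitz on real vectors.

For small complex $\zeta$ with $\zeta(1)=0$, we have $\ln\sum_a Qe^\zeta=\sum_a Q\zeta+O(\|\zeta\|^2)$, uniformly in $Q$. Fix $\kappa'\in(\kappa,\rho)$. Then there is a constant $c_1>0$ with the following property. For real $\lambda$, and complex $\zeta$ with $\zeta(1)=0$ and $\|\zeta\|\le c_1$, both $U_v(\lambda+\zeta)$ and $N_v(\lambda+\zeta)$ are analytic in $\zeta$, and

$$\|U_v(\lambda+\zeta)-U_v(\lambda)\|\le\mathbf 1[v\text{ missing}]\,\kappa'\|\zeta\|,\qquad|N_v(\lambda+\zeta)-N_v(\lambda)|\le1 .\tag{10}$$

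*A local base point.* Define $x_v^{(0)}=0$ and $x_v^{(k+1)}=U_v(\sum_wx_w^{(k)})$. For a depth $L$, put

$$\tilde\lambda_v=\sum_wx_w^{(L)},\qquad\Delta_v=x_v^{(L+1)}-x_v^{(L)} .$$

Both depend only on the evidence in $B_v$, the set consisting of $v$ and its descendants down to depth $L$. Applying the real contraction $L$ times bounds $\|\Delta_v\|$ by $\kappa^L\ln R$ times the number of nodes at depth $L$ in the cluster of $v$. So for light $\mathbf e$,

$$\|\Delta_v\|\le\Delta:=(\kappa/\rho)^L\,W\ln R .$$

Let $z_0=\rho/\kappa'>1$. Choose $L=O(\ln W)$ so that $z_0d\Delta W\le c_1$.

*Expansion around the base point.* Working up from the leaves, define functions of a complex variable $z$:

$$\xi_v(z)=\Delta_v+U_v\Big(\tilde\lambda_v+z\sum_w\xi_w(z)\Big)-U_v(\tilde\lambda_v),\qquad f_v(z)=N_v\Big(\tilde\lambda_v+z\sum_w\xi_w(z)\Big).$$

For every $\mathbf e$ they are analytic near $0$, with real Taylor coefficients. Suppose $\mathbf e$ is light. Induction with Equations 4 and 10 shows that they are analytic on $|z|\le z_0$ and that $\|\xi_v(z)\|\le\Delta W_v$ there. Indeed, the perturbation $z\sum_w\xi_w(z)$ has first coordinate $0$ and norm at most $z_0d\Delta W\le c_1$, and $\kappa'z_0=\rho$.

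A second induction gives $\xi_v(1)=x_v-x_v^{(L)}$, so $f_v(1)=N_v(\lambda_v)$. Since $|f_v(z)-f_v(0)|\le1$ on the disc, the $k$th Taylor coefficient of $f_v$ has magnitude at most $z_0^{-k}$ for $k\ge1$. The sum of the first $O(\ln(n/\varepsilon))$ coefficients is therefore within $\varepsilon/(8n)$ of $N_v(\lambda_v)$. Let $F$ be the result of substituting these sums in Equation 9.

*Locality.* We claim that the coefficient of $z^k$ in $\xi_v$ or $f_v$ is a sum of terms of the following kind: each depends only on the evidence in $\bigcup_{u\in S}B_u$, for a fixed subtree $S$ rooted at $v$ with at most $k+1$ nodes.

To see this, expand $U_v$ or $N_v$ around $\tilde\lambda_v$. Each term is a function of the evidence in $B_v$, times a product of coefficients of children's series, of orders $k_i$ with $\sum_i(k_i+1)=k$. By induction, the subtrees for these factors, together with $v$, have at most $k+1$ nodes. This proves the claim.

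Each such union is connected and has at most $(k+1)d^{L+1}$ nodes. So $F$ is $K$-local with $K=W^{O(1)}\ln(n/\varepsilon)$. ∎

### Proof of Proposition 6

This proof and the next use the facts that $g$ is odd and increasing, and that

$$\kappa(1-\lambda^2)\le g'(\lambda)\le\kappa .\tag{11}$$

A *bank* for a list of labels is a complete $d$-ary tree, of the least sufficient height $\ell\ge1$, with one leaf for each label. Spare leaves get label $1$ and weight $0$. A given leaf and all its ancestors in the bank are live with probability $\beta=p^{\ell+1}(1-p)$. By using a single nonzero weight, we can make the bank send $\pm a$ times any chosen label with probability $\beta$, and $0$ otherwise, for any $0\le a\le\kappa^{\ell+2}$.

Take a complete $d$-ary tree of height $r$, and replace each leaf by a bank for $1,u_1,\dots,u_t$. Put

$$Q=\max\{1,dp\kappa^2\},\qquad a=\frac{\kappa^{\ell+2}Q^{-r/2}}{2dr^2}.$$

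Suppose each bank sends $a$ times a sign with probability $\beta$, and $0$ otherwise, where the signs are independent with mean $\mu$. Let $H(\mu)=\mathbb E\,y$. This is a polynomial of degree at most $d^r$, bounded by $1$ on $[-1,1]$.

*$H$ is steep at zero.* At $\mu=0$, a message at height $i$ above the banks is symmetric. By induction, its second moment is at most $a^2(dp\kappa^2)^i\le a^2Q^r$.

Fix a bank, condition on its $r$ ancestors being live, and let it send $x\in[-a,a]$. Let $\lambda_1,\dots,\lambda_r$ be the input sums at these ancestors. Each $|\lambda_h|$ is at most $|x|$ plus the magnitudes of at most $(d-1)r$ messages that enter the path. Hence $\sum_h\mathbb E\lambda_h^2\le d^2r^3a^2Q^r\le\frac12$. By Equation 11 and $y=\kappa\tanh\lambda_r$,

$$\frac{\partial y}{\partial x}\ge\kappa^r\Big(1-\sum_h\lambda_h^2\Big).$$

Now $H'(0)$ is the sum, over banks, of half the expected change in $y$ when that bank's sign goes from $-1$ to $1$. Integrating over $x$ gives

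$$H'(0)\ge\tfrac12\,\beta a\,(dp\kappa)^r .$$

Here $dp\kappa/\sqrt Q=\min\{dp\kappa,\sqrt{dp}\}>1$ and $\beta\kappa^\ell\ge t^{-O(1)}$. So some $r=O(\ln t)$ gives $H'(0)\ge3t(t+1)$.

*Steepness gives correlation.* Let $S=\sum_iu_i$, $0\le h\le\frac1{2t}$ and $|\mu|\le\frac12$. Choose a random weighting in which each bank independently selects each $u_i$ with probability $h$, and the constants $\pm1$ with probabilities $(1-th\pm\mu)/2$. Given $u$, the signs are independent with mean $\mu+hS$. Taking $\alpha=0$ in Equation 5,

$$|\mathbb E[\chi\,H(\mu+hS)]|\le\mathrm{cor}.$$

Bernstein's inequality says that a polynomial of degree $D$, bounded by $M$ on $[-\frac12,\frac12]$, has derivative at most $2DM$ in magnitude at $0$. So $|\mathbb E[\chi H'(hS)]|\le2d^r\,\mathrm{cor}$.

Average this over $h\in[0,\frac1{2t}]$. The event $S=0$ has probability at least $1/(t+1)$, and $\chi$ is constant on it. If $S\ne0$, then $|S|\ge2$, and the average of $H'(hS)$ is $\frac{2t}S\big(H(\frac S{2t})-H(0)\big)$, whose magnitude is at most $2t$. Therefore

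$$2d^r\,\mathrm{cor}\ge\frac{H'(0)}{t+1}-2t\ge t ,$$

and $\mathrm{cor}\ge d^{-r}=t^{-O(1)}$. ∎

### Proof of Proposition 7

We build blocks whose messages reveal the parity of $b$ bits at some frequency, and then follow that frequency up a tree of blocks. The following lemma lets us pass through the nonlinearity $g$.

**LEMMA 8.** *There are constants $R_*>0$ and $C_*\ge1$ with the following property. Let $0<R\le R_*$, let $J\ge2$ be an integer, and let $\xi$ be real with $|\xi|\le\omega$. Put $\Omega=C_*(J/R+\omega R^2)$ and $\Gamma=2R\Omega$. There is a function*

$$T(x)=\int_{|\sigma|\le\omega/\kappa+\Omega}\hat T(\sigma)\,e^{i\sigma x}\,d\sigma\qquad\text{with}\qquad\int|\hat T|\le\Gamma$$

*such that $|T(x)-e^{i\xi g^{-1}(x)}|\le\Gamma e^{-J}$ for all $x\in[-R,R]$.*

*Proof.* The function $\psi(x)=g^{-1}(x)-x/\kappa$ is analytic near $0$ and real on the reals. For small $R_*$, it satisfies $|\psi'(x)|\le C_0|x|^2$ for complex $|x|\le3R_*$. Put $\phi=e^{i\xi\psi}$ and $A=\Omega/15$. Choose $C_*$ so that $A\ge J/R$ and $A\ge9C_0\omega R^2$.

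For real $|x|\le2R$ and $1\le k\le J$, consider the circle of radius $k/A\le R$ about $x$. On it $|\operatorname{Im}\psi|\le9C_0R^2k/A$, so $|\phi|\le e^k$. Cauchy's estimate gives $|\phi^{(k)}(x)|\le(eA)^k$.

We use a standard cutoff (Hör83). Let $\zeta$ be the indicator of $[-\frac32R,\frac32R]$, convolved with $J$ uniform densities on $[-\frac R{2J},\frac R{2J}]$. Then $\zeta=1$ on $[-R,R]$, $\zeta=0$ outside $[-2R,2R]$, and $|\zeta^{(k)}|\le(2J/R)^k$ for $k\le J$. For $k=J$ this is a bound on the weak derivative. By Leibniz's rule, $|(\zeta\phi)^{(J)}|\le(5A)^J$. Hence $\zeta\phi(x)=\int F(\sigma)e^{i\sigma x}d\sigma$, where

$$|F(\sigma)|\le R\min\{1,(5A/|\sigma|)^J\}.$$

The integral of $|F|$ is at most $\Gamma$ over $[-\Omega,\Omega]$, and at most $\Gamma3^{-J}$ outside it. Take $T(x)=e^{i\xi x/\kappa}\int_{-\Omega}^\Omega F(\sigma)e^{i\sigma x}d\sigma$. ∎

*Step 1: a block.* Let $b$ be a large even number. Take a complete $d$-ary tree of height $r'$, and replace each leaf by a bank for the same $b$ bits. Let $\ell$ and $\beta$ be as in the previous proof. Put $B=(dp)^{r'}$, and choose $r'=O(\ln b)$ so that $\beta^2B\ge b^6$. This is possible because $dp>1$. Give every leaf, except the spare ones, the same weight $w>0$.

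Let $S$ be the sum of the $b$ bits. Let $Y$ be the number of banks whose $r'$ ancestors are all live, and put $Z=Y/B$, so that $\mathbb EZ=1$. Let $L$ be the sum of the labels of those non-spare leaves that are live along with all their ancestors in the block.

The block has $N_b=b^{O(1)}$ nodes, and every input sum in it has magnitude at most $N_bw$. By Equation 11, $|g(\lambda)-\kappa\lambda|\le|\lambda|^3$. So the block's message $x_0$ is within $N_b^4w^3$ of $\kappa^{r'+\ell}wL$.

Put $v=\kappa^{r'+\ell}w\beta B$ and $X=x_0/v$. There is a constant $C_1$ such that every $0<v\le b^{-C_1}$ comes from a legal weight and gives $|X-L/(\beta B)|\le b^{-2}$. Assume that $v$ is in this range.

Given the bits and the states of the nodes above the banks, $L$ is a sum of $Y$ independent terms. Each has mean $\beta S$ and lies in an interval of length $b$. So $D=L/(\beta B)-ZS$ satisfies $\mathbb ED^2\le b^{-4}$. By Hoeffding's lemma, the conditional expectation of $e^{\theta D}$ is at most $e^{Z}$ for $|\theta|\le1$.

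*Step 2: the block has light tails.* Let $Z_k$ be the analogue of $Z$ for height $k$. Thus $Z_0=1$, and $Z_{k+1}$ is a Bernoulli($p$) variable times a sum of $d$ independent copies of $Z_k/(dp)$. Choose a constant $A\ge1$ with $A(1-\frac1{dp})\ge\frac1{2p^2}$. We claim that

$$\mathbb E\,e^{\theta Z_k}\le e^{\theta+A\theta^2}\qquad(0\le\theta\le1/A).$$

For the induction step, apply Equation 8 with $x=\frac\theta p(1+\frac{A\theta}{dp})\le\frac{2\theta}p$. In particular, $\mathbb E\,e^{Z_k/A}\le e^2$.

Given $\lambda\ge0$, let $j\ge 0$ be least with $(dp)^j\ge A\lambda$. If $j\le r'$, then $Z$ is at most $(dp)^{-j}$ times a sum of $d^j$ independent copies of $Z_{r'-j}$. If $j>r'$, then $\lambda Z\le\lambda p^{-r'}\le d^j$. In both cases $\mathbb E\,e^{\lambda Z}\le e^{2d^j}$. So, with $\nu=\max\{2,\ln d/\ln(dp)\}$,

$$\mathbb E\,e^{\lambda Z}\le\exp(O(1+\lambda^\nu)).$$

Now set $\theta=c_2b^{1/\nu-1}$ for a small constant $c_2$. As $|S|\le b$, we have $(\theta|S|)^\nu\le c_2^\nu S^2/b$. Also $\mathbb E\,e^{S^2/(4b)}\le\sqrt2$. Since $Z$ and $S$ are independent, Step 1 gives

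$$\mathbb E\,e^{\theta|X|}\le2e\;\mathbb E\,e^{Z(1+\theta|S|)}=O(1).\tag{12}$$

*Step 3: the block reveals its parity.* Let $\chi_0$ be the product of the $b$ bits. Then

$$|\mathbb E[\chi_0e^{i\xi ZS}]|=\mathbb E\sin^b(\xi Z).$$

Since $\mathbb EZ^2=O(1)$, the Paley–Zygmund inequality bounds $\Pr(Z\ge\frac12)$ below by a positive constant. On that event, $\xi Z$ covers at least one period of $\sin^b$ as $\xi$ runs over $[0,2\pi]$, and complete periods make up at least half of its range. The mean of $\sin^b$ over a period is $\binom b{b/2}2^{-b}\ge1/(b+1)$. So some $\xi\in[0,2\pi]$ has $\mathbb E\sin^b(\xi Z)\ge c_3/b$. As $\mathbb E|X-ZS|\le2b^{-2}$, for large $b$ this $\xi$ satisfies

$$|\mathbb E[\chi_0e^{i\xi X}]|\ge b^{-2}.\tag{13}$$

*Step 4: a tree of blocks.* The gadget is a complete $d$-ary tree of height $r=\lceil C_2\ln b\rceil$, with each leaf replaced by a block on its own $b$ bits. Thus $t=bd^r$, the gadget has $b^{O(1)}$ nodes, and consecutive even values of $b$ give values of $t$ with bounded ratio. Put

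$$M=\lceil\ln^2b\rceil,\qquad J_h=Md^h,\qquad R_h=R_*(d\kappa)^{h-r},\qquad v=\frac{R_*\theta}{2M(d\kappa)^r}.$$

Since $d\kappa>1$, a large enough $C_2$ ensures $v\le b^{-C_1}$. Note that $R_h=2\kappa^hvJ_h/\theta$ and $\sum_{h\le r}R_h^2=O(1)$.

Define frequencies by $\omega_0=2\pi/v$ and

$$\omega_h=\omega_{h-1}/\kappa+\Omega_h,\qquad\Omega_h=C_*\big(J_h/R_h+\omega_{h-1}R_h^2\big).$$

Then

$$\kappa^hv\,\omega_h\le(1+C_*R_h^2)\,\kappa^{h-1}v\,\omega_{h-1}+C_*\theta .$$

Since $r\theta=o(1)$, we get $\kappa^hv\,\omega_h=O(1)$ for all $h\le r$. Equivalently, $\omega_h=O(J_h/(\theta R_h))$. So all the numbers $2R_h\Omega_h$ are bounded by a single $\Gamma=b^{O(1)}$ with $\Gamma\ge1$, and

$$\omega_r=O\big(t\,b^{-1/\nu}\ln^2b\big).\tag{14}$$

Let $x_h$ be the message of a node at height $h$ above the blocks, and let $\chi_h$ be the product of the bits below it. Put

$$m_h=\max_{|\xi|\le\omega_h}\big|\mathbb E[\chi_he^{i\xi x_h}]\big| .$$

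Equation 13 gives $m_0\ge b^{-2}$.

For $h\ge1$, let $\lambda$ be the node's input sum and let $x=g(\lambda)$. We have $|x|\le\kappa^hv\sum|X|$, where the sum is over $d^h$ independent blocks. By Equation 12 and Markov's inequality, for large $b$,

$$\Pr(|x|>R_h)\le e^{O(d^h)-2J_h}\le e^{-J_h}.$$

Choose $\xi$ attaining $m_{h-1}$. The $d$ subtrees are independent and identically distributed, so $|\mathbb E[\chi_he^{i\xi\lambda}]|=m_{h-1}^d$. Take $T$ from Lemma 8, applied with $\xi,\omega_{h-1},R_h,J_h$. Since $|T|\le\Gamma$ everywhere,

$$\mathbb E\,|e^{i\xi\lambda}-T(x)|\le3\Gamma e^{-J_h}.$$

The message $x_h$ is $x$ with probability $p$ and $0$ otherwise, and $\mathbb E\chi_h=0$. So $\mathbb E[\chi_he^{i\sigma x_h}]=p\,\mathbb E[\chi_he^{i\sigma x}]$ for every $\sigma$, and hence $|\mathbb E[\chi_hT(x)]|\le\Gamma m_h/p$. Together these give

$$m_{h-1}^d\le\frac\Gamma p\,m_h+3\Gamma e^{-J_h}.\tag{15}$$

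Put $\epsilon=p/(2\Gamma)$. We claim that $m_h\ge\epsilon^{-1}(\epsilon b^{-2})^{d^h}$ for all $h\le r$. This holds for $h=0$. If it holds for $h-1$, then

$$m_{h-1}^d\ge e^{-O(d^h\ln b)}\ge6\Gamma e^{-J_h},$$

because $J_h\ge d^h\ln^2b$ and $b$ is large. Equation 15 then gives $m_h\ge\epsilon\,m_{h-1}^d$, which proves the claim as $d\ge2$. In particular,

$$m_r\ge e^{-O(d^r\ln b)}.\tag{16}$$

*Step 5: from a frequency to the correlation.* Let $y=\tanh x_r$ and

$$\Phi(\alpha)=\mathbb E\Big[\chi\,\frac y{1+\alpha y}\Big]=\sum_{k\ge1}(-\alpha)^{k-1}\,\mathbb E[\chi y^k].$$

As $|y|\le\kappa$, this function is analytic and bounded by a constant on the complex disc $|\alpha|\le\kappa^{-3/4}$. On the segment $[-\frac12,\frac12]$ it is bounded by $\mathrm{cor}$.

The two-constants theorem (Ran95) bounds $\ln|\Phi|$, in the disc minus the segment, by the average of the logarithms of these two bounds under harmonic measure. On the circle $|\alpha|=\kappa^{-1/2}$, the segment has harmonic measure at least some $c_4>0$. So $|\Phi|=O(\mathrm{cor}^{c_4})$ on that circle, and Cauchy's estimate gives

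$$|\mathbb E[\chi y^k]|=O\big(\mathrm{cor}^{c_4}\kappa^{k/2}\big).$$

Write $e^{i\xi x_r}=e^{i\xi\operatorname{artanh}y}=\sum_ka_ky^k$. The Taylor coefficients of $\operatorname{artanh}$ are nonnegative, so

$$\sum_k|a_k|\kappa^{k/2}\le\exp\big(|\xi|\operatorname{artanh}\sqrt\kappa\big).$$

Since $\mathbb E\chi=0$, it follows that $m_r\le O(\mathrm{cor}^{c_4})\,e^{O(\omega_r)}$. Equations 14 and 16 now give

$$\ln\frac1{\mathrm{cor}}=O\big(t\,b^{-1/\nu}\ln^2b\big).$$

As $b\le t\le b^{O(1)}$, this is at most $t^{1-\delta_0}$ for some $\delta_0\in(0,1)$ and all large $b$. ∎
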